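# A Sharp 3 dB Bound on the Cost of Hankel Weighting in Spectral Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy is lost when a spectrally sparse signal (SSS) is fitted in the Frobenius norm of its Hankel matrix, as in Cadzow's algorithm, instead of in the Euclidean norm of its samples. The loss is the ratio of the small-noise mean squared error to the Cramér–Rao bound. In one dimension we prove that it is less than 2 for every length, window, model order, set of frequencies and damping. The constant is sharp: every lightly damped signal that is observed until it dies out nearly attains it. For the best square Hankel approximation of a fixed order, the bound persists up to a noise level that is optimal within a logarithmic factor. In $d\ge2$ dimensions the loss is unbounded. Its worst case has exact order $q^{d-1}$, where $q$ is the window length per axis, and $O(\log q)$ real exponentials already produce a loss of order $q^{d-1-\epsilon}$.

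## I. Introduction

Sums of a few damped sinusoids are commonly estimated by arranging the samples in a Hankel matrix and lowering its rank. Cadzow's algorithm [2] is the classical example. It remains in use, for instance in gravitational-wave analysis [3], and the same lifting underlies spectral compressed sensing [4], [5]. The Frobenius norm counts each sample as often as it appears in the matrix, so the central samples can receive about $n/2$ times the weight of the end samples.

Removing these weights is a main purpose of the Low-rank Projected Proximal Gradient (LPPG) method of Yao and Dai [1]. From simulations, they report a gain in accuracy that increases with the signal size and is largest for damped signals. This raises a basic question: how much can the Hankel weights cost?

### A. Related Work

*Reweighting:* Cadzow's algorithm has long been known to be suboptimal [6]. Methods with equal or nearly equal weights were proposed in [1], [7], [8], [9], and their gains were assessed numerically.

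*Error analysis:* Closed-form variances are known for several subspace methods with a single mode [10], [11]. Recovery guarantees such as [4], [12] bound the error by the size of the noise under incoherence or isometry assumptions, but do not give the ratio to the Cramér–Rao bound (CRB). For least squares with wrong weights in $[1,q]$ and an arbitrary design, the sharp bound is the Kantorovich constant $(q+1)^2/(4q)$; see [13]. This bound grows with the size. We know of no earlier bound on the loss that is uniform over signals and sizes.

*Local geometry:* Alternating projections near a regular intersection are analyzed in [14], [15], and the tangent space of the one-dimensional model is described in [16]. Proposition 1 below is a standard consequence of these ideas and is not claimed as new.

### B. Contributions

1. **A sharp universal bound.** In one dimension, Cadzow's algorithm and the best Hankel approximation are within 3 dB of the CRB as the noise tends to zero. No separation or incoherence is assumed (Theorem 1).
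2. **Validity under heavy noise.** For the best square Hankel approximation of a fixed order, the bound holds up to a nearly optimal noise threshold (Theorem 2 and Proposition 2). It also extends to random sampling under an incoherence condition (Proposition 3).
3. **The exact worst case in higher dimensions.** For $d\ge2$ the loss can grow polynomially with the size, and we determine its order (Theorem 3).

### C. Notation

Let $p+q=n+1$ with $p\ge q\ge r+1$. The Hankel operator is $\mathcal H\boldsymbol y=[y_{a+b}]\in\mathbb C^{p\times q}$, with indices starting at zero. Put
$$w_t=w(t)=\min(t+1,\,q,\,n-t),\qquad 0\le t<n,$$
and $w(t)=0$ otherwise. Let $\mathcal W=\operatorname{diag}(w_t)$, $\|\boldsymbol y\|_w=\|\mathcal H\boldsymbol y\|_F$ and $\mathcal S=\mathcal W^{-1}\mathcal H^*$. The rank-$r$ truncated SVD is $\mathcal T_r$.

A star denotes the Euclidean adjoint, and a dagger denotes the adjoint for $\|\cdot\|_w$. Frobenius norms of operators are taken in the standard coordinates. The positive constants $c,C$ may change from line to line.

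### D. Organization

Section II defines the loss. Sections III and IV treat one and several dimensions. Section V compares the results with the simulations of [1], and Section VI concludes. All proofs are in Section VII.

## II. The Estimation Problem

An order-$r$ SSS is
$$x_t=\sum_{j=1}^r b_jz_j^t,\qquad z_j=e^{i2\pi f_j-\tau_j},$$
with distinct nodes $z_j$ and nonzero $b_j$. We observe $\boldsymbol s=\boldsymbol x+\boldsymbol e$, where $\boldsymbol e\sim\mathcal{CN}(0,\eta^2\mathcal I)$.

Let $\mathcal X=\{\boldsymbol y:\operatorname{rank}\mathcal H\boldsymbol y\le r\}$. We compare four estimators, with ties broken measurably:

- $\hat{\boldsymbol x}_F$ minimizes $\|\boldsymbol s-\boldsymbol y\|_w$ over $\mathcal X$ (the best Hankel approximation).
- $\hat{\boldsymbol x}_C$ is a limit point of $\boldsymbol y\leftarrow\mathcal S\mathcal T_r\mathcal H\boldsymbol y$ started at $\boldsymbol s$ (Cadzow's algorithm).
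- $\hat{\boldsymbol x}_\infty$ minimizes $\|\boldsymbol s-\boldsymbol y\|_2$ over $\mathcal X$ (maximum likelihood).
- $\hat{\boldsymbol x}_\beta$ minimizes $\|\boldsymbol s-\boldsymbol y\|_2^2+\beta\|\mathcal H\boldsymbol y-\mathcal T_r\mathcal H\boldsymbol y\|_F^2$ (the objective of [1] without its small ridge term).

Let $\boldsymbol U\boldsymbol\Sigma\boldsymbol V^{\mathsf H}$ be the reduced SVD of $\mathcal H\boldsymbol x$, with smallest singular value $\sigma_r$. Define
$$\mathcal A\boldsymbol v=\boldsymbol U_\perp^{\mathsf H}(\mathcal H\boldsymbol v)\boldsymbol V_\perp,\qquad E=\operatorname{span}\{z_j^t,\ tz_j^t\},\qquad k=\dim E=2r.$$
Let $\Pi_0$ and $\Pi$ be the orthogonal projectors onto $E$ for $\|\cdot\|_2$ and $\|\cdot\|_w$, respectively.

The space $E$ is the range of the Jacobian of $(b_j,z_j)\mapsto\boldsymbol x$. Hence the CRB for $\boldsymbol x$, with amplitudes, frequencies and damping all unknown, is $\eta^2\Pi_0$. Its trace is $k\eta^2$.

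**Proposition 1.** *Each estimator satisfies $\hat{\boldsymbol x}-\boldsymbol x=\mathcal B\boldsymbol e+O(\|\boldsymbol e\|_2^2)$ as $\boldsymbol e\to0$, where*
$$\mathcal B_F=\mathcal B_C=\Pi,\qquad \mathcal B_\infty=\Pi_0,\qquad \mathcal B_\beta=(\mathcal I+\beta\mathcal A^*\mathcal A)^{-1}.$$
*Moreover, $\eta^{-2}\,\mathbb E(\hat{\boldsymbol x}-\boldsymbol x)(\hat{\boldsymbol x}-\boldsymbol x)^{\mathsf H}\to\mathcal B\mathcal B^*$ as $\eta\to0$.*

We therefore define the **loss** due to Hankel weighting as
$$\Lambda(\boldsymbol x)=\frac{\|\Pi\|_F^2}{k}=\lim_{\eta\to0}\frac{\mathbb E\|\hat{\boldsymbol x}_C-\boldsymbol x\|_2^2}{k\eta^2}.$$
Since $\ker\mathcal A=E$ (Lemma 1), $\|\mathcal B_\beta\|_F^2$ decreases to $k$ as $\beta\to\infty$. Thus $\Lambda$ is also the supremum over $\beta$ of the small-noise gain of the formulation in [1] over Cadzow's algorithm.

## III. The Loss in One Dimension

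### A. The 3 dB Bound

**Theorem 1.** *The following hold for every one-dimensional SSS.*

*(a) $1\le\Lambda\le2-1/q$.*

*(b) $\Pi_0\preceq\Pi\Pi^*\preceq(2r+1)\Pi_0$. For every $r$, the constant $2r+1$ is best possible.*

*(c) If the nodes are fixed and all $\tau_j>0$, then*
$$\lim_{q\to\infty}\Lambda\ \ge\ 2-8\sum_j\tau_j.$$

Part (c) shows that 2 is the best constant for every $r$. It is approached under light damping whatever the frequencies are. By part (b), the limiting variance of each individual frequency, damping factor or amplitude is at most $2r+1$ times its CRB.

*Remark 1.* Since $\mathcal A^*\mathcal A\preceq\mathcal W$, we have $\|\mathcal B_\beta\|_F^2\ge\sum_t(1+\beta w_t)^{-2}$. If $q\ge8r+1$ and $\beta\le1/(8r+1)$, at least $16r+1$ terms are at least $1/4$, so the sum exceeds $2k$. The equal-weight estimator then has a larger limiting error than Cadzow's algorithm for every signal. In particular, for a fixed order, $\beta$ should not tend to zero as $n$ grows.

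### B. Heavy Noise

Proposition 1 does not say how small the noise must be. The next result does.

**Theorem 2.** *Let $p=q$. There is $c_r>0$, depending only on $r$, with the following property. If $0<\delta\le1$ and*
$$\eta\sqrt n\,\log^{3/2}(n/\delta)\le c_r\,\delta\,\sigma_r, \tag{1}$$
*then $\mathbb E\|\hat{\boldsymbol x}_F-\boldsymbol x-\Pi\boldsymbol e\|_2^2\le\delta^2k\eta^2$. In particular,*
$$\mathbb E\|\hat{\boldsymbol x}_F-\boldsymbol x\|_2^2\le(\sqrt2+\delta)^2k\eta^2.$$

For a fixed undamped signal, $\sigma_r$ has order $n$. Condition (1) then allows the signal-to-noise ratio (SNR) per sample to be as low as a constant times $(\log n)^3/n$. The logarithmic factor in (1) cannot be removed altogether.

**Proposition 2.** *Fix $0<|z|<1$ and $c_0>0$. Let $x_t=z^t$, $r=1$, $p=q$ and $\eta=c_0/\sqrt n$. Then $\mathbb E\|\hat{\boldsymbol x}_F-\boldsymbol x\|_2^2\ge cn\cdot k\eta^2$ for all large $n$, with $c>0$ independent of $n$.*

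For a fixed order, a loss of $\hat{\boldsymbol x}_F$ that grows with $n$ is therefore possible only beyond the threshold (1).

### C. Partial Observations

Suppose each index belongs to $\Omega$ independently with probability $S_p=m/n$, and the weighted fit uses only these indices. Its linearized error is the vector $\boldsymbol f\in E$ solving $\Pi\mathcal P_\Omega\boldsymbol f=\Pi\mathcal P_\Omega\boldsymbol e$.

Given $\Omega$, let $\Lambda_\Omega$ be the ratio of $\mathbb E\|\boldsymbol f\|_2^2$ to the CRB for these samples, which is $\eta^2\operatorname{tr}(\Pi_0\mathcal P_\Omega|_E)^{-1}$.

**Proposition 3.** *Suppose the Euclidean projectors onto $E$ and $\mathcal WE$ have diagonal entries at most $\mu k/n$. For $0<\epsilon<1$, with probability at least $1-3\mu k^2/(m\epsilon^2)$,*
$$\Lambda_\Omega\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\Lambda .$$

## IV. High Dimensional Problems

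Now let $t\in\{0,\dots,n-1\}^d$, let the distinct nodes lie in $(\mathbb C\setminus\{0\})^d$, and read $z^t$ as a monomial. The multilevel Hankel matrix has entries $y_{a+b}$, with $a\in\{0,\dots,p-1\}^d$ and $b\in\{0,\dots,q-1\}^d$. Then
$$w_t=\prod_{i=1}^dw(t_i),\qquad E=\operatorname{span}\{z_j^t,\ t_iz_j^t\},\qquad k=(d+1)r.$$
Section II, including Proposition 1, applies with these definitions.

**Theorem 3.** *Let $d\ge2$.*

*(a) Every SSS satisfies $\Lambda\le2q^{d-1}$.*

*(b) Whenever $q\ge C_dr^2$, some order-$r$ SSS has $\Lambda\ge c_dr^{2d-2}$. Consequently, taking the supremum over all orders and signals,*
$$c_d\,q^{d-1}\le\sup\Lambda\le2q^{d-1}.$$

*(c) For every $\epsilon>0$ there are $h,\tau,c,C>0$ with the following property. For all large $q$ there is $r\le C\log q$ such that the nodes*
$$z_j=(e^{-\tau_j},\dots,e^{-\tau_j}),\qquad \tau_j=\tau e^{-jh},\quad 0\le j<r,$$
*give $\Lambda\ge cq^{d-1-\epsilon}$.*

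For square Hankel matrices and $N=n^d$ samples, the worst loss has order $N^{1-1/d}$. The normalized modes in (c) remain uniformly linearly independent, so the large loss does not require unresolved modes.

## V. Comparison with Reported Simulations

This section is illustrative and contains no new simulations. For one undamped mode, with $t$ measured from the center of the record, $\Lambda=(a_0+a_1)/2$, where
$$a_l=\frac{\big(\sum t^{2l}\big)\big(\sum w_t^2t^{2l}\big)}{\big(\sum w_tt^{2l}\big)^2}.$$
For $p=q\to\infty$, we get $a_0\to4/3$, $a_1\to8/5$ and $\sqrt\Lambda\to\sqrt{22/15}\approx1.21$.

Fig. 3 of [1] uses two modes at 0 dB. The ratios of the errors of its EMaC baseline to those of LPPG are as follows.

| $n$ | 17 | 33 | 65 | 129 |
|---|---|---|---|---|
| undamped | 1.08 | 1.15 | 1.25 | 1.20 |
| damped | 1.12 | 1.21 | 1.40 | 1.59 |

The first row levels off near 1.21. Only the last damped entry exceeds $\sqrt2$. Damped signals at a fixed SNR and growing $n$ are the setting of Proposition 2.

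Table I of [1] has $d=3$, $n=15$ and $r=10$. Treating its undamped modes as orthogonal gives $\|\Pi\|_F^2\approx10(a_0^3+3a_0^2a_1)\approx84.5$. This predicts a relative error of 0.158 for alternating projections, and the reported value is 0.162.

## VI. Conclusions

In one dimension, Hankel weighting costs less than 3 dB at small noise, and light damping incurs almost all of this cost. In higher dimensions the cost can be polynomial in the signal size, so equal-weight formulations such as [1] can give an unbounded gain.

Three questions remain open here. Theorem 2 concerns $\hat{\boldsymbol x}_F$, and we have not proved its analogue for $\hat{\boldsymbol x}_C$. The best dependence of $c_r$ on $r$ is not determined. Finally, our results do not cover a fixed finite number of Cadzow steps.

## VII. Proofs

We begin with three lemmas that hold for every $d\ge1$.

Write $\boldsymbol\Delta_{ij}$ for the blocks of $\mathcal H\boldsymbol v$ in the bases $[\boldsymbol U,\boldsymbol U_\perp]$ and $[\boldsymbol V,\boldsymbol V_\perp]$. For $\|\boldsymbol v\|_w\le\sigma_r/2$, the Schur complement gives
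$$\boldsymbol x+\boldsymbol v\in\mathcal X\iff\mathcal A\boldsymbol v=\mathcal N(\boldsymbol v):=\boldsymbol\Delta_{21}(\boldsymbol\Sigma+\boldsymbol\Delta_{11})^{-1}\boldsymbol\Delta_{12}. \tag{2}$$
Let $\mathcal A^+$ be the pseudoinverse of $\mathcal A$ for $\|\cdot\|_w$, and put $\theta=1/\|\mathcal A^+\|\le1$.

**Lemma 1.** *We have $\ker\mathcal A=E$ and $\dim E=k$. Near $\boldsymbol x$, the set $\mathcal X$ is a complex manifold of order-$r$ SSSs, with tangent space $E$ at $\boldsymbol x$.*

*Proof.* Let $P_n$ denote the polynomials of degree less than $n$ in each variable. Regard $\boldsymbol y$ as the functional $\boldsymbol y(g)=\sum y_tg_t$ on $P_n$. Then $\mathcal H\boldsymbol y$ is the bilinear form $\boldsymbol y(fg)$ on $P_p\times P_q$.

The left and right kernels of $\mathcal H\boldsymbol x$ are the spaces $I_p,I_q$ of polynomials vanishing at all nodes. Hence $\ker\mathcal A$ is the annihilator of $J=\operatorname{span}(I_pI_q)$. Every element of $J$ has zero value and gradient at the nodes. We prove the converse.

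Let $a_i$ be the monic polynomial in the $i$th variable whose simple roots are the distinct $i$th coordinates of the nodes. The common zeros of the $a_i$ form a grid. Division gives
$$g=c_0+\sum_ia_ic_i+\sum_{i,j}a_ia_jg_{ij},$$
where each term lies in $P_n$, and $c_0,\dots,c_d$ have degree less than $\deg a_l$ in each variable $l$. The last sum belongs to $J$, since $\deg a_i<q$ and each monomial of $g_{ij}$ can be split between the two factors. If $g$ has zero value and gradient on the whole grid, then all $c_i$ vanish, so $g\in J$.

Let $L_\zeta$ be the Lagrange polynomial of a grid point $\zeta$. The polynomials $L_\zeta^2$ and $(z_i-\zeta_i)L_\zeta^2$, where $z_i$ is the $i$th variable, produce any value and gradient at $\zeta$ without changing them at the other grid points. They lie in $J$ when $\zeta$ is not a node. This proves the converse. It also shows that the $k$ value and gradient functionals at the nodes are independent. These functionals span $E$.

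By (2), near $\boldsymbol x$ the set $\mathcal X$ lies in the $k$-dimensional manifold $\mathcal A^+(\mathcal A\boldsymbol v-\mathcal N(\boldsymbol v))=0$. It also contains the image of the $k$-dimensional immersion $(b_j,z_j)\mapsto\boldsymbol x$. The three sets therefore coincide locally. ∎

Next regard $E$ as a space of functions on $\mathbb Z^d$. It is invariant under all translations. For a weight $u\ge0$ on $\mathbb Z$, consider the form
$$\sum_tu(t_1)\,w(t_2)\cdots w(t_d)\,|f(t)|^2 .$$
When this form is positive definite on $E$, take an orthonormal basis $f_1,\dots,f_k$ and set
$$\nu_u(a)=u(a)\sum_{t:\,t_1=a}w(t_2)\cdots w(t_d)\sum_j|f_j(t)|^2,\qquad F_u(a)=\sum_{b>a}\nu_u(b).$$
The measure $\nu_u$ has mass $k$ and does not depend on the basis. The following is the classical monotone likelihood ratio argument, applied to a subspace.

**Lemma 2.** *If $u(a)u'(b)\ge u(b)u'(a)$ whenever $a<b$, then $F_u\le F_{u'}$.*

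*Proof.* Choose a basis that is orthogonal for both forms. Then $\nu_u=\sum_j\pi_j$ and $\nu_{u'}=\sum_j\pi_j'$, where $\pi_j\propto u\phi_j$ and $\pi'_j\propto u'\phi_j$ are probability distributions with a common factor $\phi_j\ge0$.

Multiply the hypothesis by $\phi_j(a)\phi_j(b)$ and sum over $a\le a_0<b$. For the tails $T,T'$ of $\pi_j,\pi_j'$ beyond $a_0$, this gives $(1-T)T'\ge T(1-T')$. Hence $T\le T'$. Now sum over $j$. ∎

The main estimate follows by lowering all the weights by the same amount and measuring how far $\nu_w$ moves.

**Lemma 3.** *Let $\boldsymbol P=\mathcal W^{1/2}\Pi\mathcal W^{-1/2}$. Then*
$$\sum_{t,t'}|P_{t't}|^2\,\frac{w(t_1)}{w(t'_1)}\le\Big(2-\frac1q\Big)k.$$

*Proof.* Choose a basis $f_j$ of $E$ that is orthonormal for the weight $w_t$ and orthogonal for the weight $w_t/w(t_1)$. Summing over the observed box, put
$$g_j=\sum_t\frac{w_t|f_j(t)|^2}{w(t_1)},\qquad h_j=\sum_tw_t\,w(t_1)|f_j(t)|^2.$$
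Then $1/q\le g_j\le1$, and $g_jh_j\ge1$ by Cauchy–Schwarz. Since
$$P_{t't}=\sqrt{w_{t'}w_t}\,\sum_jf_j(t')\overline{f_j(t)},$$
the sum in the lemma equals $\sum_jg_jh_j$.

For $0<\vartheta<1$, let $u=w-\vartheta$ on $\{0,\dots,n-1\}$ and $u=0$ elsewhere. The $f_j$ are orthogonal for $u$, with squared norms $1-\vartheta g_j$. Therefore
$$\sum_aw(a)\big(\nu_u(a)-\nu_w(a)\big)=\sum_j\Big(\frac{h_j-\vartheta}{1-\vartheta g_j}-h_j\Big)=\vartheta\sum_j\frac{g_jh_j-1}{1-\vartheta g_j}. \tag{3}$$

The ratio $u(a)/w(a-1)$ is infinite at $a=0$ and zero at $a=n$. In between it equals
$$\begin{cases}1+(1-\vartheta)/a,&1\le a<q,\\ 1-\vartheta/q,&q\le a<p,\\ 1-(1+\vartheta)/(n-a+1),&p\le a<n.\end{cases}$$
It is thus nonincreasing. By symmetry, $u(a)/w(a+1)$ is nondecreasing.

Because $E$ is translation invariant, translating $w$ translates $\nu_w$. Lemma 2 now gives
$$F_w(a+1)\le F_u(a)\le F_w(a-1).$$
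Summation by parts shows that the left side of (3) equals
$$\sum_{a=0}^{q-2}\big(F_u(a)-F_w(a)\big)+\sum_{a=p-1}^{n-2}\big(F_w(a)-F_u(a)\big).$$
This is at most $\sum_{a\le q-2}\nu_w(a)+\sum_{a\ge p}\nu_w(a)\le k$.

Every term on the right of (3) is nonnegative. Hence
$$\sum_j(g_jh_j-1)\le k(1-\vartheta/q)/\vartheta.$$
Let $\vartheta\to1$. ∎

### A. Proof of Prop. 1

By Lemma 1, the nearest-point maps onto $\mathcal X$ in the two norms are smooth near $\boldsymbol x$, with derivatives $\Pi$ and $\Pi_0$. This proves the expansions of $\hat{\boldsymbol x}_F$ and $\hat{\boldsymbol x}_\infty$.

For $\boldsymbol v=\hat{\boldsymbol x}_\beta-\boldsymbol x$, comparison with $\boldsymbol y=\boldsymbol x$ gives $\|\boldsymbol v\|_2\le2\|\boldsymbol e\|_2$. The penalty is smooth near $\boldsymbol x$, with quadratic part $\beta\|\mathcal A\boldsymbol v\|_F^2$. Stationarity gives $(\mathcal I+\beta\mathcal A^*\mathcal A)\boldsymbol v=\boldsymbol e+O(\|\boldsymbol e\|_2^2)$.

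The map $\Phi=\mathcal S\mathcal T_r\mathcal H$ is smooth near $\boldsymbol x$ and fixes $\mathcal X$. Its derivative at a nearby $\boldsymbol y\in\mathcal X$ is $\mathcal I-\mathcal A_{\boldsymbol y}^\dagger\mathcal A_{\boldsymbol y}$. By Lemma 1 and continuity, this derivative preserves the $w$-normal space and contracts it uniformly.

Let $\pi$ be the nearest-point map for $\|\cdot\|_w$, and let $\boldsymbol y$ be near $\boldsymbol x$, at distance $\epsilon$ from $\mathcal X$. Then
$$\Phi(\boldsymbol y)=\pi(\boldsymbol y)+D\Phi(\pi(\boldsymbol y))\,(\boldsymbol y-\pi(\boldsymbol y))+O(\epsilon^2),$$
and the middle term is normal at $\pi(\boldsymbol y)$. Each step therefore contracts the distance by a fixed factor and moves $\pi(\boldsymbol y)$ by $O(\epsilon^2)$. Summing the geometric series gives $\hat{\boldsymbol x}_C=\pi(\boldsymbol s)+O(\|\boldsymbol e\|_2^2)$.

All four errors are at most $C\|\boldsymbol e\|_2$ for every $\boldsymbol e$. For Cadzow's algorithm and large $\boldsymbol e$, this follows from $\|\Phi(\boldsymbol y)\|_w\le\|\boldsymbol y\|_w$. Dominated convergence completes the proof. ∎

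### B. Proof of Theorem 1

We have
$$\Pi\Pi^*=\Pi_0+\Pi(\mathcal I-\Pi_0)\Pi^*.$$
The last term is positive semidefinite, has range in $E$, and has trace $k(\Lambda-1)$. Thus $\Lambda\ge1$.

Since $|\Pi_{t't}|^2=|P_{t't}|^2w_t/w_{t'}$, Lemma 3 proves (a). The trace above is then less than $k$, which proves the inequalities in (b). Their sharpness is shown in Section VII-F.

For (c), let $q\to\infty$. The Gram matrices of $E$ for the weights $1,w,w^2$ converge to those on the half-line, where $w(t)=t+1$. There we may take $\vartheta=1$ in (3). Then $u$ is exactly the translate of $w$ by one step, so the left side of (3) equals $k$. It follows that
$$\Lambda\ge2-\max_jg_j.$$

Let $S$ be the left shift on $E$, with the Euclidean norm of the half-line. The operator $\mathcal I-S^*S$ represents the rank-one form $|f(0)|^2$. Hence
$$\max_{f\in E}\frac{|f(0)|^2}{\|f\|_2^2}=1-|\det S|^2=1-e^{-4\sum_j\tau_j}=:\epsilon. \tag{4}$$
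Since $S$ is a contraction, $|f(t)|^2\le\epsilon\|f\|_2^2$ for every $t\ge0$. Therefore $\sum_t(t+1)|f(t)|^2\ge\|f\|_2^2/(2\epsilon)$. This gives $g_j\le2\epsilon\le8\sum_l\tau_l$. ∎

### C. Proof of Theorem 2

We first bound $\theta$. The argument combines weak factorization, as in [17], with polynomial estimates of the kind used for doubling weights [18].

**Lemma 4.** *If $d=1$ and $p=q$, then $\theta\ge c_r$.*

*Proof.* Function norms are taken on the unit circle with normalized measure. Put $a(z)=\prod_j(z-z_j)$ and $m=p-r$, and let $\deg h\le2m-2$.

Form $\tilde a$ by moving each root of $a$ within $1/p$ of the circle radially to modulus $1+2/p$. On the circle,
$$|a|\le C_r|\tilde a|,\qquad|\tilde a(z)|\le(1+p|z-z'|)^r|\tilde a(z')|.$$
A polynomial $g$ of degree less than $2p$ satisfies $\|g\|_\infty\le2p\|g\|_1$. An arc of length $c/p$ therefore carries at most half of $\|g\|_1$, and so $\|g\|_1\le Cp\|(z-z_j)g\|_1$. Replacing one factor at a time gives $\|\tilde a^2h\|_1\le C_r\|a^2h\|_1$.

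Let $N=\lceil m/(r+1)\rceil$, so that $p/(r+1)^2\le N\le p$. Put
$$K(\omega)=\Big(\frac{\pi\sin(N\omega/2)}{2N\sin(\omega/2)}\Big)^{2r+2}.$$
This trigonometric polynomial has degree less than $m$. It is at least 1 for $|\omega|\le\pi/p$, and at most $C_r(1+p|\omega|)^{-2r-2}$ for $|\omega|\le\pi$.

Divide the circle into $p$ equal arcs $I_l$ with centers $\omega_l$. Then $H(\omega)=\sum_lK(\omega-\omega_l)\max_{I_l}|h|$ majorizes $|h|$, and
$$\int H|a|^2\le\frac{C_r}p\sum_l\max_{I_l}|\tilde a^2h|\le C_r\|\tilde a^2h\|_1\le C_r\|a^2h\|_1.$$
The middle step uses Bernstein's inequality $\|g'\|_1\le(\deg g)\|g\|_1$.

Write $z^{1-m}h=h_1+ih_2$ with $h_1,h_2$ real on the circle. By the Fejér–Riesz theorem, each of $H\pm h_1$ and $H\pm h_2$ equals $|u|^2=z^{1-m}uu^\#$. Here $u$ and its conjugate reversal $u^\#$ have degree less than $m$ and equal modulus. Thus $a^2h$ is a combination of four products $(au)(au^\#)$, with coefficients of modulus $1/2$. All the factors lie in $I_p$, the kernel in Lemma 1. For every $\boldsymbol y$,
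$$|\boldsymbol y(a^2h)|\le2\|\mathcal A\boldsymbol y\|_F\int H|a|^2\le C_r\|\mathcal A\boldsymbol y\|_F\,\|a^2h\|_1.$$

By Hahn–Banach, this restriction of $\boldsymbol y$ extends to a functional $\boldsymbol y'$ on $P_n$ with the same $L^1$ bound. Then $\boldsymbol y'-\boldsymbol y\in E$ and $\|\mathcal H\boldsymbol y'\|_{\rm op}\le C_r\|\mathcal A\boldsymbol y\|_F$. Consequently,
$$\operatorname{dist}_w(\boldsymbol y,E)^2\le\|\mathcal H\boldsymbol y'\|_F^2\le2r\|\mathcal H\boldsymbol y'\|_{\rm op}^2+\|\mathcal A\boldsymbol y\|_F^2\le C_r\|\mathcal A\boldsymbol y\|_F^2.\qquad∎$$

It remains to prove the theorem with $c_r$ in (1) replaced by $c\theta/r$, for a small absolute constant $c$. There are three steps.

**1) A holomorphic chart.** For $\|\boldsymbol v\|_w\le\sigma_r/2$, we have $\|D\mathcal N(\boldsymbol v)\|\le6\|\boldsymbol v\|_w/\sigma_r$. Put $\rho=\theta\sigma_r/60$. Then $\mathcal A^+\mathcal N$ is $1/5$-Lipschitz on the $w$-ball of radius $2\rho$.

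For $\xi\in E$ with $\|\xi\|_w<\rho$, the equation $g=\mathcal A^+\mathcal N(\xi+g)$ has a unique solution with $\|g\|_w\le\rho$. This solution $g(\xi)$ is holomorphic, is $w$-orthogonal to $E$, and satisfies $\|Dg\|_w\le1/4$.

By (2), the graph $\boldsymbol x+\xi+g(\xi)$ contains every point of $\mathcal X$ in the cylinder $\|\xi\|_w,\|g\|_w<\rho$. It lies in $\mathcal X$ near $\xi=0$ by Lemma 1, and hence everywhere by the identity theorem. It is therefore an open subset of $\mathcal X$.

Let $\Pi_\xi$ be the $w$-orthogonal projector onto its tangent space. Order-$r$ SSSs are dense in $\mathcal X$, which is the cone over a secant variety of the rational normal curve [19, Prop. 9.7]. Theorem 1(a) and continuity give
$$\|\Pi_\xi\|_F\le\sqrt{2k}. \tag{5}$$

**2) Variation of the projector.** Let $\mathcal J=\mathcal I+Dg$. For $\xi,\xi'\in E$ with $\|\xi\|_w<\rho/2$ and $\|\xi'\|_w=\rho/2$, define on $|\lambda|<1$
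$$\mathcal F(\lambda)=\mathcal J(\xi+\lambda\xi')\big[\mathcal J(\xi+\bar\lambda\xi')^\dagger\mathcal J(\xi+\lambda\xi')\big]^{-1}\mathcal J(\xi+\bar\lambda\xi')^\dagger .$$
This function is holomorphic, has rank $k$, and has $w$-operator norm at most $17/15$. Hence $\|\mathcal F\|_F\le\sqrt{2kq}$. For real $\lambda$ it equals $\Pi_{\xi+\lambda\xi'}$ and obeys (5).

Its Taylor polynomial of degree $D=\lceil\log_2q\rceil$ is therefore bounded by $2\sqrt{2k}$ on $[-1/2,1/2]$. Bernstein's inequality gives $\|\mathcal F'(0)\|_F\le4D\sqrt{2k}$. On the ball of radius $\rho/2$ we obtain
$$\|\Pi_\xi-\Pi_{\xi'}\|_F\le L\|\xi-\xi'\|_w,\qquad L=8D\sqrt{2k}/\rho. \tag{6}$$

**3) The error.** Let $\boldsymbol v=\hat{\boldsymbol x}_F-\boldsymbol x$ and $\ell=\log(n/\delta)$. Let $M$ be the largest modulus of the unnormalized DFT of $\boldsymbol e$. Circulant embedding gives $\|\mathcal H\boldsymbol e\|_{\rm op}\le M$.

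Both $\mathcal H\boldsymbol v$ and $\mathcal H\Pi\boldsymbol e$ have rank at most $k$. From $\|\boldsymbol v\|_w^2\le2\operatorname{Re}\langle\boldsymbol e,\boldsymbol v\rangle_w$ and $\|\Pi\boldsymbol e\|_w^2=\langle\boldsymbol e,\Pi\boldsymbol e\rangle_w$, we get
$$\|\boldsymbol v\|_w\le2\sqrt k\,M,\qquad\|\Pi\boldsymbol e\|_w\le\sqrt k\,M. \tag{7}$$

Suppose first that $M^2\le8n\eta^2\ell$. Then $\|\boldsymbol v\|_w\le R:=\eta\sqrt{32kn\ell}$. The noise assumption gives $\epsilon:=LR\le Cc\delta\le1/20$. In particular $R<\rho/2$, so $\boldsymbol v=\xi+g(\xi)$ with $\|\xi\|_w\le R$.

For $0\le\lambda\le1$, the vector $\boldsymbol u=\mathcal J(\lambda\xi)\xi$ satisfies $\boldsymbol u-\xi=(\Pi_{\lambda\xi}-\Pi)\boldsymbol u$. By (6), $\|\boldsymbol u-\xi\|_2\le2\epsilon\|\xi\|_2$. Integrating over $\lambda$ gives $\|g(\xi)\|_2\le2\epsilon\|\xi\|_2$.

Optimality gives $\Pi_\xi(\boldsymbol v-\boldsymbol e)=0$, so $\xi-\Pi\boldsymbol e=(\Pi-\Pi_\xi)(\boldsymbol v-\boldsymbol e)$. Combining these facts,
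$$\|\boldsymbol v-\Pi\boldsymbol e\|_2\le10\epsilon\|\Pi\boldsymbol e\|_2+2Z,\qquad Z=\sup_{\|\xi\|_w\le R}\|(\Pi_\xi-\Pi)\boldsymbol e\|_2.$$

By (6), the process in this supremum has increments of sub-Gaussian norm at most $C\eta L\|\xi-\xi'\|_w$. It vanishes at the center of a ball of real dimension $2k$. Dudley's tail bound [20, Thm. 8.1.6] gives $Z\le C\eta\epsilon(\sqrt k+u)$ with probability at least $1-2e^{-u^2}$. This event therefore contributes at most $C\epsilon^2k\eta^2$ to $\mathbb E\|\boldsymbol v-\Pi\boldsymbol e\|_2^2$.

Each squared DFT modulus is exponential with mean $n\eta^2$. By (7), the complementary event contributes at most
$$9kn^2\eta^2(8\ell+1)e^{-8\ell}\le\delta^2k\eta^2/2.$$
Taking $c$ small proves the first assertion. The second follows from the triangle inequality and Theorem 1(a). ∎

### D. Proof of Prop. 2

The vector $\boldsymbol u_\omega=(e^{i\omega t}/q)_t$ has unit $w$-norm, and all its multiples lie in $\mathcal X$. Since $\mathcal X$ is a cone, optimality gives $\|\hat{\boldsymbol x}_F\|_w\ge|\langle\boldsymbol s,\boldsymbol u_\omega\rangle_w|$.

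At any fixed finite set of distinct frequencies, these inner products converge in distribution to independent $\mathcal{CN}(0,c_0^2/3)$ variables. The number of frequencies is arbitrary, so $\|\hat{\boldsymbol x}_F\|_w\to\infty$ in probability.

On the other hand, suppose $\|\hat{\boldsymbol x}_F-\boldsymbol x\|_2\le\epsilon$ for a small $\epsilon$ depending only on $z$. Then $\hat{\boldsymbol x}_F$ is a geometric sequence with first term near 1 and ratio near $z$, so its $w$-norm is bounded independently of $n$. The probability of this event therefore tends to zero. Since $k\eta^2=2c_0^2/n$, the claim follows. ∎

### E. Proof of Prop. 3

Put $\ell=\mu k/n$, and let $\boldsymbol\delta_t$ be the coordinate vectors. Since $\ker\Pi=(\mathcal WE)^\perp$, we have $\|\Pi\boldsymbol\delta_t\|_2^2\le\ell\|\Pi\|_F^2$. For $\mathcal Y=\Pi(S_p^{-1}\mathcal P_\Omega-\mathcal I)\Pi_0$, independence and Theorem 1(a) give
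$$\mathbb E\|\mathcal Y\|_F^2\le\frac{2k\ell}{S_p},\qquad\operatorname{Var}\|\Pi\mathcal P_\Omega\|_F^2\le S_p\ell\|\Pi\|_F^4,\qquad\operatorname{Var}\operatorname{tr}(\Pi_0\mathcal P_\Omega)\le S_p\ell k.$$
By the Markov and Chebyshev inequalities, with the stated probability,
$$\|\mathcal Y\|_F\le\epsilon,\qquad\|\Pi\mathcal P_\Omega\|_F^2\le(1+\epsilon)S_pk\Lambda,\qquad\operatorname{tr}(\Pi_0\mathcal P_\Omega)\le(1+\epsilon)S_pk.$$
On this event, $\boldsymbol f=S_p^{-1}(\mathcal I+\mathcal Y)^{-1}\Pi\mathcal P_\Omega\boldsymbol e$. The CRB is at least $\eta^2k^2/\operatorname{tr}(\Pi_0\mathcal P_\Omega)$. Dividing the two bounds proves the claim. ∎

### F. Proof of Theorem 3

**Part (a).** We have $w_t/w_{t'}\le q^{d-1}w(t_1)/w(t_1')$. Apply Lemma 3.

For the lower bounds, take $z_j=(\zeta_j,\dots,\zeta_j)$ and write $s=t_1+\dots+t_d$. Coordinate permutations preserve $E$ and $w$. The symmetric elements of $E$ form the space
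$$E_0=\operatorname{span}\{\zeta_j^s,\ s\zeta_j^s\}.$$
The $w$-projector $\Pi'$ onto $E_0$ is $\Pi$ composed with symmetrization. Hence $\|\Pi\|_F\ge\|\Pi'\|_F$.

The orthant weight $\bar w_t=\prod_i(t_i+1)$ majorizes $w_t$ and equals it for $s<q$. For $i=0,1,2$, let $\omega_i(s)$ be the sum of $\bar w_t^{\,i}$ over all $t\ge0$ with coordinate sum $s$. The generating functions are
$$(1-z)^{-d},\qquad(1-z)^{-2d},\qquad(1+z)^d(1-z)^{-3d}.$$
Thus $\omega_i$ is a polynomial of degree $(i+1)d-1$, and $\omega_2(s)\ge c_ds^d\omega_1(s)$.

**Part (b).** Put $\kappa=2r$, and let all $\zeta_j\to\sqrt\lambda\in(0,1)$. By divided differences, $E_0$ converges to $\{\lambda^{s/2}f(s):\deg f<\kappa\}$. By continuity, it suffices to treat this space. Row zero of $\Pi'$ is $w_t$ times the representer of evaluation at zero. We first compute this representer on the orthant.

Let $\mu(s)=\binom{s+2d-1}{s}\lambda^s$ and $\|f\|^2=\sum_s\mu(s)|f(s)|^2$. The orthogonal polynomials for this norm are the Meixner polynomials $M_j$. They satisfy [21, §9.10]
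$$M_j(0)=1,\qquad\|M_j\|^{-2}=(1-\lambda)^{2d}\mu(j),$$
$$(1-\lambda)sM_j=\lambda(j+2d)(M_j-M_{j+1})+j(M_j-M_{j-1}).$$
The representer is $\varphi=(1-\lambda)^{2d}\sum_{j<\kappa}\mu(j)M_j$, and $\|\varphi\|^2=\varphi(0)\le1$. The recurrence telescopes to
$$s\varphi=(1-\lambda)^{2d-1}\kappa\mu(\kappa)\,(M_{\kappa-1}-M_\kappa).$$
The moments $m_l=\sum_ss^l\mu(s)\varphi(s)^2$ therefore satisfy
$$m_1=(1-\lambda)^{2d-1}\kappa\mu(\kappa),\qquad m_2\ge\frac{\kappa\,m_1}{1-\lambda}. \tag{8}$$

These formulas also hold for $d=1$, where they prove the sharpness in Theorem 1(b). As $q\to\infty$, (4) and (8) show that the limit of $(\Pi\Pi^*)_{00}/(\Pi_0)_{00}$ is at least
$$\frac{(1-\lambda)\kappa(\kappa+1)\lambda^\kappa}{1-\lambda^\kappa}.$$
This tends to $2r+1$ as $\lambda\to1$.

For $d\ge2$, take $\lambda=1-1/\kappa$. By (8) and Jensen's inequality,
$$m_d\ge m_1(m_2/m_1)^{d-1}\ge c_d\kappa^{2d-1}.$$

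It remains to pass to the finite box. In the orthonormal Meixner basis, multiplication by $s$ is tridiagonal, with entries at most $C_d(j+1)\kappa$ in modulus in row $j$. Hence $\|s^{\kappa+d}f\|\le(C_d\kappa^2)^{\kappa+d}\|f\|$ when $\deg f<\kappa$. For $q_0=K\kappa^2\le q$, it follows that
$$\sum_{s\ge q_0}s^d\mu(s)|f(s)|^2\le\epsilon\|f\|^2,\qquad\epsilon=q_0^d(C_d/K)^{2\kappa+2d}.$$
Choosing $K$ large makes $q_0^d\epsilon$ as small as we wish, uniformly in $\kappa$.

The Gram form on the finite box lies between $(1-\epsilon)\|\cdot\|^2$ and $\|\cdot\|^2$. Its representer $\varphi'$ thus satisfies $\|\varphi'-\varphi\|\le2\epsilon$. Consequently,
$$\|\Pi'\|_F^2\ge c_d\sum_{s<q_0}s^d\mu(s)|\varphi'(s)|^2\ge c_d\big(\sqrt{m_d-\epsilon}-2\epsilon q_0^{d/2}\big)^2\ge c_d\kappa^{2d-1}.$$
Divide by $k=(d+1)r$. For the bound on the supremum, take $r$ of order $\sqrt q$, and use $\Lambda\ge1$ for bounded $q$.

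**Part (c).** We use the known link between a nonzero winding number and exponentially small singular values of Toeplitz sections [22], [23]. Let
$$\psi_{jl}(s)=(\tau_js)^le^{-\tau_js},\qquad j\ge0,\quad l\in\{0,1\},$$
and let $\boldsymbol D=\operatorname{diag}(\tau_j)\otimes\boldsymbol I_2$.

*1) The continuous Gram matrices.* For $\gamma>0$, let $\boldsymbol T_\gamma$ have entries
$$(\tau_j\tau_{j'})^\gamma\int_0^\infty\psi_{jl}\,\psi_{j'l'}\,s^{2\gamma-1}\,ds.$$
This matrix is block Toeplitz and independent of $\tau$. Its entries are $O(e^{-\gamma h|j-j'|})$. The Mellin transform and Poisson summation give its symbol,
$$\boldsymbol t_\gamma(\xi)=\frac1h\sum_{m\in\mathbb Z}G(\xi_m)\begin{bmatrix}1\\\gamma+i\xi_m\end{bmatrix}\begin{bmatrix}1&\gamma-i\xi_m\end{bmatrix},$$
where $\xi_m=\xi+2\pi m/h$ and $G(\xi)=\Gamma(\gamma+i\xi)\Gamma(\gamma-i\xi)$. The symbol is analytic for $|\operatorname{Im}\xi|<\gamma$ and positive definite on the real axis. Thus $\boldsymbol T_\gamma\succeq c\boldsymbol I$.

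Take $\gamma=d$. The Cauchy–Binet formula gives
$$\det\boldsymbol t_d(\xi)=\frac{4\pi^2}{h^4}\sum_{m<m'}(m-m')^2G(\xi_m)G(\xi_{m'}).$$
The function $G$ is even, and $G(\xi)\sim2\pi\xi^{2d-1}e^{-\pi\xi}$ as $\operatorname{Re}\xi\to\infty$. As $h\to0$, the pairs $(-1,0)$ and $(0,1)$ dominate, so locally uniformly in the strip,
$$\frac{h^4\det\boldsymbol t_d(\xi)}{4\pi^2G(2\pi/h)}\longrightarrow2G(\xi)\cosh\pi\xi .$$
By Hurwitz's theorem, the determinant has zeros tending to $\pm i/2$.

Fix $h$ and $\alpha\in(1/2,1)$, with $2\alpha<1+\epsilon/2$, so that these zeros lie in $|\operatorname{Im}\xi|<\alpha$ and no zero has $|\operatorname{Im}\xi|=\alpha$. By the argument principle, $\det\boldsymbol t_d(\xi-i\alpha)$ has nonzero winding number over one period.

The Gohberg–Krein theorem [23, Ch. 6] states that a block Toeplitz operator with a continuous invertible symbol is Fredholm, with index equal to minus the winding number of the determinant. Therefore $\boldsymbol D^\alpha\boldsymbol T_d\boldsymbol D^{-\alpha}$ has nonzero index.

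*2) The orthant.* Put $\gamma_i=(i+1)d/2$. Let $\boldsymbol A_i$ be the Gram matrix of the functions $\tau_j^{\gamma_i}\psi_{jl}$ for the discrete weight $\omega_i$. Since $\omega_i$ is a polynomial of degree $2\gamma_i-1$, the entries of $\boldsymbol A_i$ equal those of a fixed positive multiple of $\boldsymbol T_{\gamma_i}$, with relative error $O(\tau)$.

By the decay of the entries, these errors have operator norm $O(\tau)$. For $i=1$, this remains true after conjugation by $\boldsymbol D^\alpha$. Fix $\tau$ so small that all $\boldsymbol A_i\succeq c\boldsymbol I$ and $\boldsymbol D^\alpha\boldsymbol A_1\boldsymbol D^{-\alpha}$ still has nonzero index.

The adjoint of this operator is injective, because $\boldsymbol A_1$ is injective and $\boldsymbol D^\alpha$ is bounded and injective. Hence the operator itself has a null vector $\boldsymbol v\ne0$ in $\ell^2$. The bounded operator $\boldsymbol Y=\boldsymbol D^{d/2}\boldsymbol A_1\boldsymbol D^{-d/2}$ then annihilates $\boldsymbol u=\boldsymbol D^{d/2-\alpha}\boldsymbol v$. Since $\alpha<d/2$, the blocks of $\boldsymbol u$ with $j\ge r$ have total norm $O(e^{-(d/2-\alpha)hr})$.

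*3) The finite box.* Let $r$ be the largest integer with $dhr\,e^{hr}\le\tau q$. Define $\boldsymbol A_i'$ and $\boldsymbol Y'$ as above, using only $j<r$ and the weights of the finite box. Only terms with $s\ge q$ change. Thus each entry has relative error $O(e^{-\tau_rq})=O(e^{-dhr})$, and $\boldsymbol A_i'\succeq c\boldsymbol I$ for large $q$.

Applying $\boldsymbol Y'$ to the first $r$ blocks of $\boldsymbol u$ gives $\sigma_{\min}(\boldsymbol Y')\le Ce^{-(d/2-\alpha)hr}$. Writing $\Pi'$ in the basis $\psi_{jl}$, we obtain
$$\|\Pi'\|_F^2=\big\|(\boldsymbol A_0')^{1/2}(\boldsymbol Y')^{-1}(\boldsymbol A_2')^{1/2}\big\|_F^2\ge c\,e^{(d-2\alpha)hr}.$$
Finally, $r\le C\log q$ and $e^{hr}\ge cq/\log q$. Dividing by $k$ gives $\Lambda\ge cq^{d-1-\epsilon}$. ∎

## References

[1] X. Yao and W. Dai, "A low-rank projected proximal gradient method for spectral compressed sensing," arXiv preprint, May 2024.

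[2] J. A. Cadzow, "Signal enhancement—a composite property mapping algorithm," *IEEE Trans. Acoust., Speech, Signal Process.*, 1988.

[3] N. Geissler, V. Strokov, C. Kümmerle, S. Kushnarev, and E. Berti, "Hankel low-rank matrix approximation for gravitational-wave data analysis," arXiv:2603.15740.

[4] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, 2014.

[5] J.-F. Cai, T. Wang, and K. Wei, "Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion," *Appl. Comput. Harmon. Anal.*, 2019.

[6] B. De Moor, "Total least squares for affinely structured matrices and the noisy realization problem," *IEEE Trans. Signal Process.*, 1994.

[7] N. Zvonarev and N. Golyandina, "Iterative algorithms for weighted and unweighted finite-rank time-series approximations," arXiv:1507.02751.

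[8] J. Gillard and A. Zhigljavsky, "Weighted norms in subspace-based methods for time series analysis," *Numer. Linear Algebra Appl.*, 2016.

[9] H. Wang, J.-F. Cai, T. Wang, and K. Wei, "Fast Cadzow's algorithm and a gradient variant," *J. Sci. Comput.*, 2021.

[10] Y. Hua and T. K. Sarkar, "Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, 1990.

[11] E.-H. Djermoune and M. Tomczak, "Perturbation analysis of subspace-based methods in estimating a damped complex exponential," *IEEE Trans. Signal Process.*, 2009.

[12] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Superfast spectral compressed sensing with quadratic convergence," arXiv:2610.21068.

[13] P. Bloomfield and G. S. Watson, "The inefficiency of least squares," *Biometrika*, 1975.

[14] A. S. Lewis and J. Malick, "Alternating projections on manifolds," *Math. Oper. Res.*, 2008.

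[15] F. Andersson and M. Carlsson, "Alternating projections on nontangential manifolds," *Constr. Approx.*, 2013.

[16] N. Zvonarev and N. Golyandina, "Low-rank signal subspace: parameterization, projection and signal estimation," *Stat. Interface*, 2023.

[17] R. Rochberg, "Toeplitz and Hankel operators on the Paley–Wiener space," *Integral Equations Operator Theory*, 1987.

[18] G. Mastroianni and V. Totik, "Weighted polynomial inequalities with doubling and $A_\infty$ weights," *Constr. Approx.*, 2000.

[19] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] R. Koekoek, P. A. Lesky, and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

[22] L. Reichel and L. N. Trefethen, "Eigenvalues and pseudo-eigenvalues of Toeplitz matrices," *Linear Algebra Appl.*, 1992.

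[23] A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.
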